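# Beyond the Reservoir: Optimal Training Samples for Exact Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a training sample can be if it has to forget. A sample of $B$ records is maintained while a dataset of size $n\ge B$ undergoes additions and deletions. It must always be distributed as if freshly selected, and an update may replace only $R\cdot B/n$ of its records in expectation. Reservoir sampling does this with $R=1$, and gives excess empirical risk $O(1/B)$ for smooth, strongly convex losses in $d$ dimensions. We show that for every $R\ge6$ the optimal excess risk is
$$\min\Big\{\frac1B,\ \frac d{B^2}+\frac{d^2}{R^2B^2}\Big\}$$
up to a factor $B^{o(1)}$. Thus, for constant $R$, independent sampling is optimal until $B\approx d^2$, although a static sample can beat it once $B\gg d$. Our sampler's entire state is distributed as after retraining. The lower bound allows arbitrary secret state and unlimited computation.

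## 1 Introduction

A model that is trained on a sample has to be revisited only when the sample changes. This makes sampling a basic tool for data deletion. The distributed algorithm of Neel, Roth and Sharifi-Malvajerdi [NRS20] trains on small bootstrap samples and maintains them by reservoir sampling. Their analysis uses three properties of these samples. After any sequence of updates, a sample is distributed as a fresh one. An update replaces few of its records. Finally, it approximates the dataset at the Monte Carlo rate.

The third property is not the best available. If records are chosen so that their gradients balance, the squared error of a sample of size $B$ falls from $1/B$ to about $d/B^2$. But the choice of each record then depends on all the others, including records that were never selected and may later be deleted. Repairing the balance after a deletion is not enough, because the repaired sample can still carry a trace of the deleted record.

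Must a sample that forgets cheaply be a Monte Carlo sample? We show that the answer depends on whether $B$ exceeds $d^2$, and we determine the whole tradeoff.

### 1.1 Our Results and Techniques

Our first result is a sampler that we call the *tilted bootstrap*. It draws batches of geometrically decreasing size, and tilts the probabilities in each batch to cancel the sampling error of the previous one. The next batch sees that error only after Gaussian noise of scale $\sigma$ has been added. A change in a sampling probability leaves the mean of the noisy error unchanged. We can therefore resample a record and the noise together so that their sum moves by only an $O(1/\sigma)$ fraction of the change. As a result, changes die out from batch to batch. To handle updates that involve outliers, we sort records by a nested family of robust ellipsoids and cancel each scale separately.

Our second result is a matching lower bound, already for mean estimation. We track the squared correlation between a record and the sampling error. Removing a sampled record increases this quantity on average. Yet on suitably distributed data, exact forgetting forces it to stay nearly unchanged. The sampler must undo the increase by replacing other records, and each of these is almost orthogonal to the deleted one.

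### 1.2 Related Work

Distributional definitions of deletion go back to Ginart et al. [GGVZ19]. The closest unlearning work is [NRS20], which extends reservoir sampling [Vit85] to deletions from a bootstrap sample. Ullah et al. [UMR+21] obtain exact unlearning by coupling minibatches and Gaussian noise. Their coupling makes a noisy quantity change *rarely*, whereas ours makes it change *slightly*. Jayraj et al. [JSM26] study exact unlearning after a given data curation rule. Our cost measure is a worst-case form of average sensitivity [VY21], which Yoshida and Ito [YI22] bound for importance-sampled coresets. Bender et al. [BKSS26] study the same measure for history-independent load balancing.

Without updates, thinning attains squared mean error of order $d/B^2$ [CGS+25]. Hanneke et al. [HMSY25] study data selection for risk minimizers. Gupta et al. [GGK+22] maintain balanced signings of fixed vectors with $O(d\log T)$ amortized sign changes over $T$ adaptive updates, with no forgetting requirement. This is analogous to $R=\tilde O(d)$ at $B=n/2$. We know of no earlier exact sampler that beats the Monte Carlo rate with constant $R$ for these losses, and no earlier lower bound of order $d^2/(RB)^2$.

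Several of our ingredients have precedents. Feedback from accumulated error is used in the self-balancing walk [ALS21]. That matching moments reduces Gaussian-smoothed transport distance is studied in [CN22]. Our ellipsoids are variants of Maronna's scatter estimator [Mar76], obtained by a contraction like the one for Lewis weights [CP15]. The lower bound is a fingerprinting argument [BUV14], with the inverse Wishart prior used for private covariance estimation [Nar23, PH24].

### 1.3 Summary of Results

| method | overhead $R$ | excess risk |
|---|---|---|
| bootstrap with reservoir updates [NRS20] | $1$ | $1/B$ |
| static thinning, rerun after each update | up to $n$ | $d/B^2$ |
| tilted bootstrap (Thm. 3.4) | $6$ | $d^2/B^{2-o(1)}$ |
| tilted bootstrap (Thm. 3.4) | any $R\ge 6$ | $(d+d^2/R^2)/B^{2-o(1)}$ |
| lower bound (Thm. 4.1) | any $R\ge1$ | $\min\{1/B,\ (d+d^2/(R\log B)^2)/B^2\}$ |

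*Table 1: Tradeoffs for exact samplers, omitting constants that depend on the loss.*

We count replaced records and make no claim about running time. Our sampler uses the current empirical minimizer, reads all $n$ gradients at each update, and works in exact real arithmetic. Updates are worst-case but non-adaptive, as in the distributed algorithm of [NRS20]. The regime $B\le n$ is that of a single partition of that algorithm. We leave the tradeoff for $(\epsilon,\delta)$-unlearning open.

## 2 Model and Preliminaries

A dataset $\mathcal D$ is a set of at least $B$ records, made distinct by identifiers. An update adds or deletes one record. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 2.1 (Sampler).** A *$B$-sampler* has three parts. A randomized learning algorithm $\mathcal A$ maps a dataset to a state. An unlearning algorithm maps a dataset, an update and a state to a new state. A publishing function maps a state to a multiset $S$ of $B$ records of the current dataset. We write $\mathcal D_i,S_i$ for the dataset and sample after $i$ updates.

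**Definition 2.2 (Exact and perfect samplers).** A sampler is *exact* if, for every initial dataset, fixed update sequence and $i$, the sample $S_i$ is distributed as the one published from $\mathcal A(\mathcal D_i)$. It is *perfect* if its entire state is distributed as $\mathcal A(\mathcal D_i)$. The state may contain more than is published.

**Definition 2.3 (Overhead).** A sampler has *overhead $R$* if $\mathbb E|S_i\setminus S_{i-1}|\le RB/n$ whenever update $i$ moves between sizes $n$ and $n+1$, in either direction.

The *reservoir* of [NRS20] holds $B$ independent uniform records. An added record takes over each slot independently with probability $1/(n+1)$. Slots holding a deleted record are redrawn uniformly. This sampler is perfect and has overhead 1.

### 2.1 Learning Framework: ERM

Let $\Theta\subseteq\mathbb R^d$ be closed and convex. Each loss $f_z$ is $m$-strongly convex and $M$-smooth on $\Theta$, with $\|\nabla f_z\|\le L$. For a multiset $S$, let $f_S$ be its average loss and $\theta_S$ the minimizer of $f_S$ over $\Theta$.

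**Definition 2.4 (Error).** A sampler has *error $\alpha$* if $\mathbb E f_{\mathcal D_i}(\theta_{S_i})-f_{\mathcal D_i}(\theta_{\mathcal D_i})\le\alpha$ for every initial dataset, update sequence and $i\ge0$.

### 2.2 Strong Convexity and Sensitivity

**Lemma 2.5 (Sensitivity [NRS20]).** *Adding a record to a dataset of size $n$ moves $\theta_{\mathcal D}$ by at most $2L/(mn)$.*

**Lemma 2.6 (Gradient matching).** *Let $g=\nabla f_S(\theta_{\mathcal D})-\nabla f_{\mathcal D}(\theta_{\mathcal D})$. Then $f_{\mathcal D}(\theta_S)-f_{\mathcal D}(\theta_{\mathcal D})\le(\frac1m+\frac M{2m^2})\|g\|^2$.*

*Proof.* Let $\Delta=\theta_S-\theta_{\mathcal D}$. Strong convexity and optimality of $\theta_S$ give
$$m\|\Delta\|^2\le-\langle\nabla f_S(\theta_{\mathcal D}),\Delta\rangle=-\langle g,\Delta\rangle-\langle\nabla f_{\mathcal D}(\theta_{\mathcal D}),\Delta\rangle .$$
The last inner product is nonnegative. Hence $\|\Delta\|\le\|g\|/m$, and that inner product is at most $\|g\|^2/m$. Now apply smoothness. ∎

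In particular, the reservoir has error $O(1/B)$.

## 3 The Tilted Bootstrap

By Lemma 2.6 it suffices to match the mean of the vectors
$$v(z)=\tfrac1{\sqrt2}\big(\nabla f_z(\theta_{\mathcal D})/L,\ 1\big).$$
Pad them with zeros to dimension $\max\{d+1,\lceil2M^2/m^2\rceil\}$. In this section and Appendix B, $d$ denotes this larger dimension. Then $\|v\|\le1$, and by Lemma 2.5 an addition moves each $v(z)$ by at most $\sqrt d/n$.

We may assume that $B$ exceeds a large constant, since otherwise the reservoir suffices. Put
$$F=\exp\sqrt{\log B\,\log\log B}=B^{o(1)},$$
and write $X\lesssim Y$ for $X\le F^{C}Y$. Fix a noise level $\sigma\ge F^{C_0}$ with $\sigma^2d\le B$. The absolute constant $C_0$ is chosen large relative to all exponents hidden by $\lesssim$.

### 3.1 Hiding a Change in the Noise

The first lemma changes the rate at which a record is sampled while barely moving the noisy sampling error. The lemmas of this section are proved in Appendix B.

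**Lemma 3.1 (Coupling).** *Let $\|\phi\|^2\le2$ and $\mu,\mu'\ge0$. There is a coupling of $(x,G)\sim\mathrm{Poi}(\mu)\otimes\mathcal N(0,\sigma^2I)$ and $(x',G')\sim\mathrm{Poi}(\mu')\otimes\mathcal N(0,\sigma^2I)$ such that $\mathbb E|x'-x|=|\mu'-\mu|$ and*
$$G'+(x'-\mu')\phi=G+(x-\mu)\phi+\zeta\phi,\qquad\mathbb E\zeta^2\le4(\mu'-\mu)^2/\sigma^2 .$$

### 3.2 Sorting Records by Scale

Cancelling an outlier with ordinary records could take many replacements. We therefore build growing ellipsoids, each fitted to the records outside the previous one.

Let $\nu(z)=B/|\mathcal D|$. The construction applies to any weights $\nu\ge0$ of total mass $B$ and any vectors of norm at most 1. Sums without an index run over records, and we suppress the argument $z$.

Let $b_k=B/F^k$, and let $K$ be the largest $k$ with $b_k\ge\sigma^2d$. Note that $(C\log B)^K\lesssim1$. Set $\eta=1/\log B$ and $\omega(t)=(1+t)^{\eta-1}$. Let $h(t)$ equal $0$ for $t\le1$, $\sin^2(\pi(t-1)/2)$ on $[1,2]$, and $1$ for $t\ge2$. Starting from $N_0=(\sigma^2d/B)I$, define positive definite matrices $N_1,\dots,N_K$ by
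$$N_k=4N_{k-1}+\sum\nu g_k\,vv^\top,\qquad g_k=\frac d{b_k}\,r_k\,\omega(t_k),\tag{1}$$
where
$$u_k=N_k^{-1/2}v,\qquad t_k=\|u_k\|^2,\qquad r_k=h(t_{k-1}).$$
Equation (1) is a fixed-point equation for $N_k$. For $1\le k\le K$, put
$$a_k=r_k-r_{k+1},\qquad w_k=\sum_{i=1}^k4^{k-i}g_i,\qquad\phi_k=a_ku_k,\qquad\psi_k=w_ku_k,$$
and let $\phi=(\phi_1,\dots,\phi_K)$. Here $a_k$ is the share of a record's error assigned to scale $k$, and $w_k$ is the record's weight in cancelling errors at that scale.

**Lemma 3.2 (Scales).** *Equation (1) has a unique solution, and:*

(a) *$t_k\le t_{k-1}/4$ for $k\ge1$, and $\nu\{t_k\ge\frac12\}\le3b_k$ for $k\ge0$.*

(b) *$N_k=4^kN_0+\sum\nu w_kvv^\top$, so $\sum\nu w_ku_ku_k^\top\preceq I$. Also $\sum\nu w_k\lesssim d$ and $\operatorname{tr}N_k\lesssim d$.*

(c) *$0\le a_k\le3(b_k/d)g_k$, and $a_k>0$ implies $t_k<2$. Hence $\|\phi\|^2\le2$ and $\sum\nu\phi_k\phi_k^\top\preceq3(b_k/d)I$.*

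(d) *$w_k\lesssim d/b_k$ and $\|\psi_k\|\lesssim d/b_k$.*

**Lemma 3.3 (Stability).** *Let $|\mathcal D|=n$, $p=B/n$ and $\Gamma=p\sqrt d/\sigma$. Let primes refer to $\mathcal D'=\mathcal D\cup\{z_0\}$. There is a function $\rho\ge1/B$ on $\mathcal D$ such that, with sums over $\mathcal D$:*

(a) *$\sum p\rho\lesssim1$ and $w_k'\lesssim d\rho$, and $\rho\le2/b_k$ wherever $a_k'>0$.*

(b) *$\sum p\|\phi_k'-\phi_k\|^2\lesssim\Gamma^2/d$.*

(c) *$\sum p\|\psi_k'-\psi_k\|^2/\rho\lesssim d\,\Gamma^2/b_k$.*

### 3.3 The Algorithms and Their Analysis

There are $J=\lceil\log_2B\rceil$ batches, with shares $\pi_j=2^{-j}/(1-2^{-J})$ that sum to 1. The error of batch $j$ is cancelled at scales $1,\dots,K_j$, where $K_j$ counts the $k\ge1$ with $\pi_jb_k\ge\sigma^2d$. Note that $K_J=0$.

> **Algorithm 1: Learning.** Set $c_1=0$. For $j=1,\dots,J$:
> 1. Let $\bar c_j(z)$ be $c_j(z)$ clipped to $[-\pi_j/2,\pi_j/2]$, and let $\mu_j=\nu\,(\pi_j-\bar c_j)$.
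> 2. Independently draw $x_j(z)\sim\mathrm{Poi}(\mu_j(z))$ for each $z$, and $G_j\sim\mathcal N(0,\sigma^2I_{dK})$.
> 3. Let $y_j=G_j+\sum(x_j-\mu_j)\phi$, with blocks $y_{j,1},\dots,y_{j,K}$.
> 4. Let $c_{j+1}(z)=\sum_{k\le K_j}\langle\psi_k(z),y_{j,k}\rangle$.
>
> The state is $(x_j,G_j)_{j\le J}$ together with an independent reservoir.

> **Algorithm 2: Unlearning.** Update the reservoir. Then:
> - *To add $z_0$,* set $x_j(z_0)=\mu_j(z_0)=0$ for all $j$. For $j=1,\dots,J$, compute the new rates $\mu_j'$ from the new dataset and the already updated batches. For each $z\in\mathcal D'$ in turn, move $(x_j(z),G_j)$ from rate $\mu_j(z)$ to $\mu_j'(z)$ by Lemma 3.1, with vector $\phi'(z)$.
> - *To delete $z_0$,* reverse the addition: draw the earlier batches from their conditional law given the later ones.

> **Algorithm 3: Publishing.** List the multiset $x=\sum_jx_j$ in a fixed order of records, append the reservoir, and output the first $B$ entries.

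**Theorem 3.4 (Accuracy, Unlearning, and Overhead Tradeoffs).** *Let $R\ge6$ and $\sigma=F^{C_0}\max\{1,\sqrt d/R\}$. If $\sigma^2d\le B$, then Algorithms 1–3 satisfy:*

1. *Unlearning: the sampler is perfect.*
2. *Overhead: its overhead is at most $R$.*
3. *Accuracy: its error is at most*
$$\frac{L^2}m\operatorname{poly}\Big(\frac Mm\Big)\,F^{C}\Big(\frac d{B^2}+\frac{d^2}{R^2B^2}\Big).$$

If $\sigma^2d>B$, the reservoir already satisfies all three claims. The better of the two samplers gives the upper bound in the abstract.

*Proof.* **Unlearning.** Suppose the state has law $\mathcal A(\mathcal D)$ and $z_0$ is added. Condition on the old and new batches before $j$. This fixes $\mu_j$ and $\mu_j'$. The old batch $j$ still has law $\bigotimes_z\mathrm{Poi}(\mu_j(z))\otimes\mathcal N(0,\sigma^2I)$, because updating the earlier batches did not consult it. Each use of Lemma 3.1 changes one rate and preserves independence. So the new batch has the conditional law required by Algorithm 1, and the new state has law $\mathcal A(\mathcal D')$.

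A deletion produces the same joint law of the two states. Induction over the update sequence proves the first claim. It also shows that for the second claim we need only consider one addition.

We record a bound used in both remaining parts. Given the earlier batches, $y_j$ is centered, and $\mu_j\le2\pi_j\nu$. Lemma 3.2(c) gives, conditionally and hence unconditionally,
$$\mathbb E\,y_{j,k}y_{j,k}^\top\preceq(\sigma^2+6\pi_jb_k/d)I\preceq7(\pi_jb_k/d)I\qquad(k\le K_j).\tag{2}$$

**Overhead.** We use the notation of Lemma 3.3, with sums over $\mathcal D$, and write $\Delta$ for new minus old. Define
$$\delta_j^2=\mathbb E\sum p\,(\Delta c_j)^2/\rho .$$
Clipping is 1-Lipschitz, so
$$|\Delta\mu_j(z)|\le2\pi_jp/n+p|\Delta c_j(z)|\quad(z\in\mathcal D),\qquad|\Delta\mu_j(z_0)|\le2\pi_jp.\tag{3}$$
Summing the identities of Lemma 3.1 gives
$$\Delta y_{j,k}=\sum(x_j-\mu_j)\Delta\phi_k+\zeta(z_0)\phi_k'(z_0)+\sum\zeta\,\phi_k' .$$
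The first term has second moment $\lesssim\Gamma^2/d$ by Lemma 3.3(b). The second has second moment at most $Cp^2/\sigma^2=C\Gamma^2/d$. For the third, Lemma 3.2(c) with $\nu'\ge p/2$, followed by Lemma 3.3(a), gives
$$\Big\|\sum\zeta\phi_k'\Big\|^2\le\frac{6b_k}d\sum_{z:\,a_k'>0}\frac{\zeta^2}p\le\frac{12}d\sum\frac{\zeta^2}{p\rho}.$$
By Lemma 3.1, (3) and $\rho\ge1/B$, this has expectation at most $C(p^2+\delta_j^2)/(d\sigma^2)$. Altogether,
$$d\,\mathbb E\|\Delta y_{j,k}\|^2\lesssim\Gamma^2+\delta_j^2/\sigma^2.\tag{4}$$

Next, $\Delta c_{j+1}=\sum_{k\le K_j}\big(\langle\psi_k',\Delta y_{j,k}\rangle+\langle\Delta\psi_k,y_{j,k}\rangle\big)$. Lemmas 3.3(a) and 3.2(b) give
$$\sum\frac p\rho\langle\psi_k',\Delta y_{j,k}\rangle^2\lesssim d\sum p\,w_k'\langle u_k',\Delta y_{j,k}\rangle^2\le2d\|\Delta y_{j,k}\|^2 .$$
Equation (2) and Lemma 3.3(c) give $\mathbb E\sum\frac p\rho\langle\Delta\psi_k,y_{j,k}\rangle^2\lesssim\Gamma^2$. With (4), these yield
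$$\delta_{j+1}^2\lesssim\Gamma^2+\delta_j^2/\sigma^2 .$$
Since $\sigma\ge F^{C_0}$, the coefficient of $\delta_j^2$ is at most $1/2$. As $\delta_1=0$, we get $\delta_j\lesssim\Gamma$ for all $j$.

By (3) and Cauchy–Schwarz, the expected $\ell_1$ change of $x_j$ is at most $4\pi_jp+(\sum p\rho)^{1/2}\delta_j$. A unit change in $x$, or a change in one reservoir slot, replaces at most one published record. The overhead is therefore at most $5+F^C\sqrt d/\sigma\le5+R/6\le R$.

**Accuracy.** We show that $e=\sum(x-\nu)v$ satisfies $\mathbb E\|e\|^2\lesssim\sigma^2d$. Since $c_1=c_{J+1}=0$,
$$e=\sum_{j=1}^J\Big[\sum(x_j-\mu_j)v-\sum\nu c_{j+1}v\Big]+\sum_{j=1}^J\sum\nu(c_j-\bar c_j)v.\tag{5}$$
Lemma 3.2(b) gives $\sum\nu v\psi_k^\top=N_k^{1/2}-4^kN_0N_k^{-1/2}$. So the $j$th bracket equals
$$\sum(x_j-\mu_j)(1-r_1+r_{K_j+1})v\;-\sum_{k\le K_j}N_k^{1/2}G_{j,k}\;+\sum_{k\le K_j}4^kN_0N_k^{-1/2}y_{j,k}.$$
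Each of these terms has second moment $\lesssim\sigma^2d$:

- In the first, the multiplier lies in $[0,1]$ and vanishes unless $t_0<2$ or $t_{K_j}>1$. Records with $t_0<2$ have $\|v\|^2<2\sigma^2d/B$. Records with $t_{K_j}>1$ have total rate at most $6\pi_jb_{K_j}<6F\sigma^2d$.
- For the second, use $\operatorname{tr}N_k\lesssim d$.
- For the third, $\|4^kN_0N_k^{-1/2}\|^2\le4^k\sigma^2d/B$, and $\mathbb E\|y_{j,k}\|^2\le7B$ by (2).

It remains to control clipping. Given the batches before $j$, the variable $c_{j+1}(z)$ is a centered Gaussian plus a linear combination of independent centered Poisson variables. By Lemma 3.2(c,d), (2) and the definition of $K_j$, the Poisson coefficients have size $\lesssim\pi_j/\sigma^2$, and the total variance is $\lesssim\pi_j^2/\sigma^2$. Using $e^a-1-a\le a^2$ for $|a|\le1$ in the Poisson moment generating function, we get $\mathbb E\exp(\lambda|c_{j+1}(z)|)\le6$ for $\lambda=\sigma/(F^C\pi_j)$. Hence
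$$\mathbb E\big(|c_{j+1}(z)|-\pi_j/4\big)_+^2\le12\lambda^{-2}\exp(-\lambda\pi_j/4)\le B^{-2}.$$
The last sum in (5) thus has second moment at most $J^2$. Since $J,K\lesssim1$, the bound on $e$ follows.

The constant coordinate of $v$ gives $\big|\|x\|_1-B\big|\le\sqrt2\|e\|$. After publishing, therefore, $\|\sum_{z\in S}v-\sum\nu v\|\le3\|e\|$. Dividing by $B$ and applying Lemma 2.6 completes the proof. ∎

## 4 A Matching Lower Bound

Let $\Theta$ be the unit ball of $\mathbb R^d$. For a record $z=(v,i)\in\mathbb R^d\times\mathbb N$, let
$$f_z(\theta)=\tfrac12\|\theta-a_z\|^2,\qquad a_z=v/\max\{4,\|v\|\}.\tag{6}$$
Here $m=M=1$ and $L=2$. The model $\theta_S$ is the sample mean. It is also what one obtains by splitting $S$ into equal parts and averaging their minimizers.

**Theorem 4.1 (Lower Bound).** *There is an absolute $c>0$ such that, for all $d\ge1$, $B\ge2$ and $R\ge1$, every exact $B$-sampler with overhead $R$ for the loss (6) has error at least*
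$$c\,\min\Big\{\frac1B,\ \frac d{B^2}+\frac{d^2}{R^2B^2\log^2B}\Big\}.$$
*For any given $n\ge2B$, this holds even if the guarantees are required only for dataset sizes in $[n/2,2n]$.*

The proof is in Appendix C. The next proposition, proved in Appendix D, shows that the limit on replacements alone does not force this bound.

**Proposition 4.2 (Sampling without Forgetting).** *For the loss (6) and any $R\ge1$, a sampler that is not required to be exact can achieve overhead $R+1$ and error $B^{o(1)}\big(d/B^2+1/(RB)\big)$.*

For example, take $B\approx d^{3/2}$ and $R=d^{1/5}$. Every exact sampler has error $\Omega(1/B)$, while dropping exactness improves the error by a factor $d^{1/5-o(1)}$.

# Appendix

## A Probabilistic Tools

**Lemma A.1 (Transport Inequality [Tal96]).** *For $Q=\mathcal N(0,s^2)$ and any law $P$ on $\mathbb R$, we have $W_2(P,Q)^2\le2s^2\,\mathrm{KL}(P\|Q)\le2s^2\chi^2(P\|Q)$.*

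**Lemma A.2 (Gaussian Matrices [DS01]).** *Let $a\ge b$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$.*

**Lemma A.3 (Inverse Wishart Conjugacy).** *Let $Z$ be a $(4d+1)\times d$ standard Gaussian matrix and $\Sigma=3(Z^\top Z)^{-1}$. Given $\Sigma$, let $v_1,v_2,\dots$ be independent $\mathcal N(0,\Sigma)$. Then each $\Sigma_{ii}$ has law $3/\chi^2_{3d+2}$, and*
$$\mathbb E[v_{\ell+1}v_{\ell+1}^\top\mid v_1,\dots,v_\ell]=\frac{3I+\sum_{a\le\ell}v_av_a^\top}{3d+\ell}.$$

The last display is the standard formula for the mean of the inverse Wishart posterior.

## B Proofs of Lemmas in Section 3

*Proof of Lemma 3.1.* By symmetry assume $\Delta=\mu'-\mu>0$. The case $\phi=0$ is immediate. Otherwise write $G=\gamma\phi+G^\perp$ with $G^\perp\perp\phi$. Then $\gamma\sim\mathcal N(0,s^2)$, where $s=\sigma/\|\phi\|\ge1$.

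Let $X,\tilde X$ be independent copies of $\mathrm{Bernoulli}(q)-q$, independent of $\gamma$. Since $\mathbb EX=0$ and $|\mathbb EX^\ell|\le q$,
$$\chi^2(\gamma+X\,\|\,\gamma)=\mathbb Ee^{X\tilde X/s^2}-1=\sum_{\ell\ge2}\frac{(\mathbb EX^\ell)^2}{\ell!\,s^{2\ell}}\le\frac{q^2}{s^4}.$$
Lemma A.1 gives $W_2(\gamma+X,\gamma)\le\sqrt2q/s$. Now add $T$ independent copies of $X$ with $q=\Delta/T$. Convolution does not increase $W_2$, so the triangle inequality and the limit $T\to\infty$ give
$$W_2(\gamma'+P-\Delta,\ \gamma)\le\sqrt2\Delta/s\le2\Delta/\sigma$$
for independent $\gamma'\sim\mathcal N(0,s^2)$ and $P\sim\mathrm{Poi}(\Delta)$.

Couple $\gamma$ with $\gamma'+P-\Delta$ by quantiles, and draw $(\gamma',P)$ conditionally on this sum. Do both independently of $(x,G^\perp)$. Finally set $x'=x+P$ and $G'=\gamma'\phi+G^\perp$. ∎

*Proof of Lemma 3.2.* Let $T(N)$ be the right side of (1) as a function of $N_k=N$. It is monotone in the semidefinite order, and $T(cN)\preceq c^{1-\eta}T(N)$ for $c\ge1$. It is therefore a contraction in the complete metric $\inf\{\log c:N/c\preceq N'\preceq cN\}$ on positive definite matrices. So it has a unique fixed point.

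(a) The first claim follows from $N_k\succeq4N_{k-1}$. The second is trivial for $k=0$. For $k\ge1$, (1) gives $\sum\nu g_ku_ku_k^\top\preceq I$, so $\sum\nu g_kt_k\le d$. If $t_k\ge1/2$, then $t_{k-1}\ge2$ and $r_k=1$, so $g_kt_k\ge d/(3b_k)$.

(b) Unroll (1). By (a), $\sum\nu g_k\le3Fd$. Also $\operatorname{tr}N_0\le d$.

(c) By (a), $r_k$ is nonincreasing in $k$, so $a_k\ge0$ and $\sum_ka_k\le1$. If $a_k>0$, then $r_{k+1}<1$. Hence $t_k<2$ and $\omega(t_k)\ge1/3$.

(d) For $i\le k$, we have $g_i\le d/b_i\le d/b_k$ and $g_i\sqrt{t_k}\le(d/b_i)\,\omega(t_i)\sqrt{t_i}\le d/b_k$. ∎

*Proof of Lemma 3.3.* Interpolate linearly from $(\nu,v)$ to $(\nu',v')$ over unit time, starting with $\nu(z_0)=0$ and $v(z_0)=v'(z_0)$. Lemma 3.2 holds along the whole path. Dots denote time derivatives, and $0/0=0$. On $\mathcal D$ we have $\nu\ge p/2$ and $|\dot\nu|\le\nu/n$. Also $|\dot\nu(z_0)|\le p$.

Put $X_k=N_k^{-1/2}\dot N_kN_k^{-1/2}$ and $\hat u_k=N_k^{-1/2}\dot v$. Since $N_k\succeq N_0$,
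$$\|\hat u_k\|\le\frac{\sqrt d}n\sqrt{\frac B{\sigma^2d}}=\frac\Gamma{\sqrt{Bd}}.\tag{7}$$
We have $\dot u_k=\hat u_k-Y_ku_k$, where $Y_k=N_k^{-1/2}(N_k^{1/2})^{\boldsymbol\cdot}$. In an eigenbasis of $N_k$ with eigenvalues $\lambda_a$,
$$(Y_k)_{ab}=(X_k)_{ab}\,\sqrt{\lambda_b}/(\sqrt{\lambda_a}+\sqrt{\lambda_b}),$$
so $\|Y_k\|_F\le\|X_k\|_F$.

**Step 1: the ellipsoids move slowly.** Define
$$U_k=b_k\Big(\|X_k\|_F^2+\sum\nu g_k\|\dot u_k\|^2\Big),\qquad U_0=0,\qquad P_k=d\sum\nu\,\dot r_k^2/r_k .$$
We claim that $U_k\lesssim\Gamma^2$ and $P_k\lesssim\Gamma^2$.

Since $(h')^2\le\pi^2h$, we have $\dot r_{k+1}^2/r_{k+1}\le C\|\dot u_k\|^2\mathbf 1[1\le t_k\le2]$. For $k\ge1$, we have $g_k\ge d/(3b_k)$ on this set. Using (7) for $k=0$, we obtain
$$P_1\le C\Gamma^2,\qquad P_{k+1}\le CU_k\quad(k\ge1).\tag{8}$$

Now differentiate (1), dropping the index $k$. As $\dot t=2\langle u,\hat u\rangle-u^\top Xu$,
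$$\begin{aligned}X={}&4N^{-1/2}\dot N_{k-1}N^{-1/2}+\sum\dot\nu g\,uu^\top+\sum\nu g\frac{\dot r}r\,uu^\top\\&+\sum\nu g\Big(\hat uu^\top+u\hat u^\top-\frac{2(1-\eta)\langle u,\hat u\rangle}{1+t}uu^\top\Big)+(1-\eta)\sum\nu g\frac{u^\top Xu}{1+t}uu^\top .\end{aligned}$$
Because $\sum\nu g\,uu^\top\preceq I$, any vectors $q(z)$ satisfy
$$\Big\|\sum\nu g\,qu^\top\Big\|_F^2\le\sum\nu g\|q\|^2.\tag{9}$$
Also $t\le B$, so $gt\le Cd/b_k$. The five terms have the following Frobenius norms.

- The first is at most $\|X_{k-1}\|_F$, since $4N_{k-1}\preceq N$.
- The second is at most $\sqrt d/n+Cpd/b_k\le C\Gamma/\sqrt{b_k}$, since $\sigma^2d\le b_k\le B$.
- The third is at most $C\sqrt{P_k/b_k}$, by (9).
- The fourth is at most $C\Gamma/\sqrt{b_k}$, by (9), (7) and $\sum\nu g\le Bd/b_k$.
- The fifth is at most $(1-\eta)(\sum\nu g\|Xu\|^2)^{1/2}\le(1-\eta)\|X\|_F$, by (9).

The last bound holds for every symmetric $X$. It shows that the linearization of (1) in $N_k$ is invertible, so the implicit function theorem justifies the differentiation. Adding the bounds and using $\dot u=\hat u-Yu$ gives
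$$U_k\le C\eta^{-2}(\Gamma^2+U_{k-1}+P_k).$$
The claim follows from (8) and $(C\eta^{-2})^K\lesssim1$.

**Step 2: the function $\rho$.** Step 1 gives $\|X_k\|_F\lesssim\Gamma/\sqrt{b_k}\le\sigma^{-2}$. Together with (7), this implies $\|\dot u_k\|\le(1+\|u_k\|)/100$. So if $t_k(z)\ge1$ at some time, then $t_k'(z)\ge1/2$ at the end of the path. Set
$$\rho=\frac1B+\sum_{k=1}^K\frac{\mathbf 1[t_k'\ge1/2]}{b_k}.$$
Lemma 3.2(a) gives $\sum p\rho\lesssim1$. If $g_i(z)>0$ at some time, then $t_{i-1}(z)\ge1$ at that time, so $\rho(z)\ge1/b_{i-1}$. Hence $w_k\lesssim d\rho$ *at all times*. If $a_k'>0$, then $t_k'<2$, so $t_i'<1/2$ for all $i>k$, and $\rho\le2/b_k$. This proves (a).

**Step 3: the vectors $\phi_k$ and $\psi_k$.** Both $a_k$ and $\dot a_k$ vanish when $t_k>2$. By Lemma 3.2(c),
$$\sum\nu\|\dot\phi_k\|^2\le C(P_k+P_{k+1}+U_k)/d\lesssim\Gamma^2/d .$$
Integrating over time and applying Jensen's inequality proves (b).

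For (c), Cauchy–Schwarz and $t_k\le t_i$ give
$$\frac{\|\dot\psi_k\|^2}{w_k}\le2w_k\|\dot u_k\|^2+2\sum_{i\le k}4^{k-i}\frac{\dot g_i^2t_i}{g_i}.$$
From $|\dot t_i|\le2\sqrt{t_i}\|\dot u_i\|$ we get
$$\frac{\dot g_i^2t_i}{g_i}\le C\frac d{b_i}\frac{\dot r_i^2}{r_i}+8g_i\|\dot u_i\|^2 .$$
Lemma 3.2(b) and (7) give $\sum\nu w_k\|\dot u_k\|^2\lesssim\|X_k\|_F^2+\Gamma^2/B$. By Step 1, therefore, $\sum\nu\|\dot\psi_k\|^2/w_k\lesssim\Gamma^2/b_k$. Now use $w_k\lesssim d\rho$ and integrate. ∎

## C Proof of Theorem 4.1

Notation in this appendix is independent of Section 3.

**The static bound.** Put $\lfloor n/(2B)\rfloor$ points $a_z$ at each of $\min\{d,B\}$ standard basis vectors, and the rest of the $n$ points at 0. These coordinates of the dataset mean lie in $[\frac1{4B},\frac1{2B}]$, while those of a sample mean are multiples of $1/B$. So the error is at least $\min\{d,B\}/(32B^2)$.

Let $r=c_0\min\{\sqrt B,\ d/(R\log B)\}$, where $c_0$ is a small constant chosen last. It remains to rule out error at most $r^2/(200B^2)$. The static bound does so if $r^2\le d$, so assume $r^2>d$. Then $c_0^{-2}\log^2B\le d\le c_0^2B$. Suppose that an exact sampler with overhead $R$ has this error.

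**The experiment.** Draw $\Sigma,v_1,v_2,\dots$ as in Lemma A.3. For $2B\le k\le4B$, the $k$th dataset consists of the records $(v_a,\ell)$ with $a\le k$ and $\ell\le\lfloor n/(2B)\rfloor$. Its size lies in $[n/2,2n]$. Run the learning algorithm on it. Let $x_a$ count the sampled copies of $v_a$, and let $p=B/k\le1/2$.

Put $\varepsilon=C_1\sqrt{\log B/d}$ and $\tau=C_2\varepsilon r$, for large constants $C_1,C_2$. Then $\varepsilon\le1\le\tau$. Define
$$e=\sum_a(x_a-p)v_a,\qquad g=\sum_a(x_a-14\tau)_+v_a,\qquad\xi_a=\min\{x_a,14\tau\}-p,$$
$$\lambda=\frac{\langle e,g\rangle}{\|g\|^2+r^2},\qquad w=e-\lambda g,\qquad H=\min\{1,(2-\|e\|/r)_+\}.$$
The vector $w$ is the sampling error, damped in the one direction contributed by heavily repeated records. The cutoff $H$ discards large errors. We have $\|w\|\le\|e\|$ and $\langle g,w\rangle=\lambda r^2$. When $H>0$, we also have $\|e\|\le2r$ and $|\lambda|\le1$, so
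$$\sum_a\xi_a\langle v_a,w\rangle=\langle e-g,w\rangle\le5r^2.\tag{10}$$
Our potential is $\Phi_k=\mathbb E\big[H\sum_{a\le k}\langle v_a,w\rangle^2\big]$. Since $\mathbb E\|v_a\|^2=1$, it satisfies $0\le\Phi_k\le4r^2k$.

Fix $k>2B$ and $i\le k$, and delete all copies of $v_i$. Primes denote the quantities above for the resulting dataset and sample, with $p'=B/(k-1)$ and $x_i'=0$. Put
$$y_i=\langle v_i,w\rangle,\qquad y_i'=\langle v_i,w'\rangle,\qquad s_i=\langle v_i,e\rangle,\qquad W_i=\|x-x'\|_1+2p .$$
The overhead bound gives $\sum_i\mathbb EW_i\le6RB$.

By exactness, given the remaining vectors, $x'$ is distributed as after fresh training and is independent of $(v_i,\Sigma)$. Lemma A.3 and exchangeability therefore give
$$\sum_i\mathbb E[H'y_i'^2-Hy_i^2]\le\Phi_{k-1}-\Phi_k+12r^2.\tag{11}$$
We will show that the left side is $\Omega(B)$.

**A good event.** Let $\gamma=\operatorname{tr}\Sigma$. The following hold with probability at least $1-B^{-100}$.

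- (G1) $\gamma\in[\frac3{16},12]$, and $|\langle v_a,v_b\rangle-\gamma\mathbf 1[a=b]|\le\varepsilon$ for all $a,b\le k$.
- (G2) $\|\sum_{a\in I}v_av_a^\top\|\le C(1+\varepsilon^2|I|)$ for all $I\subseteq[k]$.
- (G3) For each $i$, $|\langle v_i,e'\rangle|\le\varepsilon\|e'\|$ and $|\langle v_i,g'\rangle|\le\varepsilon\|g'\|$.

Indeed, Lemma A.2 puts the eigenvalues of $\Sigma$ in $[\frac3{16d},\frac{12}d]$ except with probability $2e^{-d/8}$. Given such a $\Sigma$, (G1) follows from Bernstein's inequality. Claim (G2) follows from Lemma A.2 with $t=C\sqrt{|I|\log B}$ and a union bound. Claim (G3) follows from a Gaussian tail bound and the independence noted above.

Under (G1) all $\|v_a\|\le4$, so $\|e\|^2$ equals $32B^2$ times the excess loss. Markov's inequality then shows that, with probability at least $1/2$, the good event holds and $H=1$.

Let $Q_i=y_i^2\mathbf 1[|y_i|>\tau]+s_i^2\mathbf 1[|s_i|>\tau]$. If $H>0$ and $I=\{i:|y_i|>\tau\}$, then (G2) gives
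$$\tau^2|I|\le\sum_{i\in I}y_i^2\le Cr^2(1+\varepsilon^2|I|).$$
For large $C_2$, this forces $\sum_{i\in I}y_i^2\le Cr^2$. The same argument applies to $s_i$. On the good event, therefore,
$$H\sum_iQ_i\le Cr^2.\tag{12}$$

**Claim C.1.** *On the good event, for each $i$,*
$$H'y_i'^2-Hy_i^2+2\gamma H\xi_iy_i\ \ge\ \gamma^2Hx_i/4-C\tau\varepsilon W_i-CHQ_i .$$

*Proof.* Drop the index $i$. The claim is trivial if $H=0$, so assume $\|e\|\le2r$. Both $e'-e$ and $g'-g$ are combinations of the $v_a$ whose coefficients have $\ell_1$ norm at most $W$. So they have norm at most $4W$, and (G1) gives
$$|\langle v,e'\rangle-s+\gamma(x-p)|\le\varepsilon W.\tag{13}$$
With (G3), this implies $x\le7\tau+6|s|+27\varepsilon W$.

*Case 1: $x>14\tau$ or $W>r$.* Then either $|s|>\tau$ or $\tau\le C\varepsilon W$. In both cases $\tau^2\le C(\tau\varepsilon W+Q)$. Each of $x$, $y^2$ and $|\xi y|$ is at most $C(\tau^2+Q+\tau\varepsilon W)$, so the claim follows.

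*Case 2: $x\le14\tau$ and $W\le r$.* Now $\xi=x-p$, the vector $v$ has coefficient zero in $g'-g$, and $\|e'\|\le6r$. On the segment from $(e,g)$ to $(e',g')$, the gradient of $\lambda$ has norm at most $C/(\|g'\|+r)$. So $|\lambda'-\lambda|\,\|g'\|\le CW$. Write
$$w'-w=(e'-e)-\lambda(g'-g)-(\lambda'-\lambda)g' .$$
Applying (13), (G1) and (G3) to the three terms shows that $u=y'-y+\gamma\xi$ satisfies $|u|\le C\varepsilon W$.

By (G3), we also have $|y'|\le2\varepsilon\|e'\|\le\tau$, and hence $|u|\le|y|+C\tau$. We use the first bound on $u$ when $|y|\le\tau$ and the second otherwise, obtaining $|yu|\le C(\tau\varepsilon W+Q)$. Now
$$y'^2-y^2+2\gamma\xi y=(\gamma\xi-u)^2+2yu,\qquad(\gamma\xi-u)^2\ge\gamma^2x/4-\gamma|u| .$$
The last inequality is trivial for $x=0$. For $x\ge1$ it follows from $a^2\ge|a|-\frac14$ and $\xi-\frac14\ge x/4$. Multiply by $H$, and use $|H-H'|\,y'^2\le(4W/r)\tau^2\le C\tau\varepsilon W$. ∎

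**Conclusion.** Sum the claim over $i$, recalling that $\sum_ix_i=B$, and take expectations. Every term is at most $CB^3(1+\gamma+\|v_i\|)^2$ in absolute value. By Lemma A.3, $\gamma$ and $\|v_i\|$ have bounded fourth moments. So, by Cauchy–Schwarz, the bad event contributes at most 1 in total. Using (10), (11) and (12), we obtain
$$B/C\le\Phi_{k-1}-\Phi_k+Cr^2+C\tau\varepsilon RB .$$
Average this over $k=2B+1,\dots,4B$. The potential telescopes and contributes at most $4r^2$. Since $\tau\varepsilon\le Cr\log B/d$,
$$B\le Cr^2+C\,\frac{rR\log B}d\,B\le C(c_0^2+c_0)B .$$
The constant $C$ does not depend on $c_0$, so this is false for small $c_0$. ∎

## D Proof of Proposition 4.2

Take $\sigma=F^{C_0}$ in Section 3. If $\sigma^2d>B$, the reservoir suffices. Otherwise, start from a tilted bootstrap sample. At an update between sizes $n_i$ and $n_i+1$, redraw the sample from scratch with probability $\min\{1,R/n_i\}$, and otherwise apply the reservoir update to its slots. The overhead is at most $R+1$.

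Condition on the time of the last draw, and let $\mathcal D,\nu,S$ refer to that time. Let $T=\sum_i1/n_i$ over the later updates. Telescoping the probabilities of no redraw gives $\mathbb ET\le1/R$. Let $Y\subseteq\mathcal D$ be the set of records deleted at some point since the draw. The first $|\mathcal D|$ updates all have $n_i\le2|\mathcal D|$, so $\nu(Y)\le2BT$.

Given $S$, the slots evolve independently. A slot that starts outside $Y$ is replaced with a common probability $q\le T$. In expectation, at most $3\nu(Y)$ slots start in $Y$. So the expected conditional variance of the current sample sum is $O(BT)$.

The expected current value of a slot that starts at $z$ has the form $(1-q)a_z+a_*+\chi(z)$. Here $a_*$ is constant, $\chi$ is supported on $Y$, and $\|\chi\|\le2$. Reservoir updates preserve uniformity, so the average of this expression over $\mathcal D$ is the current dataset mean. Theorem 3.4 controls the sampling error of $a_z$. It remains to show that
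$$\mathbb E\Big\|\sum_{z\in S}\chi-\sum\nu\chi\Big\|^2\lesssim\nu(Y)+d .$$
Write $x-\nu=\sum_j(x_j-\mu_j)-\nu\sum_j\bar c_j$. The Poisson terms contribute $O(\nu(Y))$. Before clipping, each tilt is a sum of terms $(\sum\nu w_k\chi u_k^\top)y_{j,k}$. By (2) and Lemma 3.2(b,d), such a term has second moment at most $7(b_k/d)\sum\nu w_k\|\chi\|^2\lesssim\nu(Y)$. Clipping and publishing contribute $\lesssim d$, as in Theorem 3.4.

The error is therefore $\lesssim(d+B\,\mathbb ET)/B^2\le d/B^2+1/(RB)$. ∎
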